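\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{Assumption}{Assumption}
\def\S{\mathbb{S}}
\def\R{\mathbb{R}}
\def\h{\mathbf{I}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\E{\mathcal{E}}
\def\HH{\mathcal{H}}
\def\LL{\mathcal{L}}
\def\U{\mathcal{U}}
\def\oo{\mathcal{O}}
\def\fff{\mathtt{F}}
\def\eps{\varepsilon}

\begin{document}

\title{Semi-Uniform Feller Continuity and Intersections of Base Sets:\\ Sharp Bounds for Euclidean Balls and Coordinate Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-uniform Feller continuity of a stochastic kernel on a product $\S_1\times\S_2$ of Borel subsets of Polish spaces is known to be equivalent to an equicontinuity condition for all finite intersections of sets from a countable base of $\S_1.$ This paper studies how many sets have to be intersected if the criterion is to hold for every base from a given class. For $\S_1=\R^d$ with $d\ge2,$ this number is exactly $d+1$ for Euclidean balls and exactly $2d$ for axis-parallel ellipsoids. It is $1$ for intervals on the line, and it is infinite for general bases of an uncountable space. The lower bounds come from mutually singular probability measures that agree on all shorter intersections. For axis-parallel boxes in $\R^d,$ $d\ge2,$ intersections of $d$ sets are insufficient even for measures with densities.\\
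\textbf{Keywords} Stochastic kernel; semi-uniform Feller; weak convergence; base of a topology; inclusion-exclusion.\\
\textbf{AMS(2020) subject classification:} Primary 60B10, Secondary 60J05, 28A75
\end{abstract}

\section{Introduction}\label{intro}

This paper examines how far a known criterion for semi-uniform Feller continuity can be weakened. Feinberg, Kasyanov, and Zgurovsky \cite[Theorem~4]{FKZ} proved that a stochastic kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3$ is semi-uniform Feller if and only if the following holds for each $s_3\in\S_3$: there is a countable base of $\S_1,$ containing $\S_1,$ such that, for every finite intersection $\oo$ of base sets, $\Psi(\oo\times B|\,\cdot\,)$ is continuous at $s_3$ uniformly in Borel sets $B.$ We ask whether it is enough to intersect at most $k$ sets. For bases of Euclidean balls in $\R^d,$ $d\ge2,$ we show that this is so exactly when $k\ge d+1.$ For bases of axis-parallel ellipsoids it is so exactly when $k\ge2d.$

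The question comes from Markov decision processes with incomplete information, where $\S_1$ is the hidden state space. Semi-uniform Feller continuity of the transition kernel yields weak continuity of the transition probabilities for beliefs and, under suitable conditions on costs, the existence of optimal policies \cite{SIAM}. A version of the base criterion was first used for this purpose in \cite[Theorem~4.4]{Steklov}, and further equivalent conditions are given in \cite{FK}. Our examples show that both conclusions may fail if one set too few is intersected.

If $\S_2$ is a singleton, the criterion becomes the classical test for weak convergence on a family closed under finite intersections; see Billingsley \cite[Theorem~2.2]{Bil} and \cite[Corollary~3.8]{Steklov}. To our knowledge, the sharp lower bounds are new in this case too. Earlier work on determining measures by balls mostly deals with \emph{all} balls. They determine measures on separable Banach spaces (Preiss and Ti\v{s}er \cite{PT}), but not on all compact metric spaces (Davies \cite{Dav}). Recently van Delft \cite{vD} showed that a second-order version of this property does hold in Davies's space. Here the space is Euclidean, and the difficulty is that a base may contain few of its balls.

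The upper bound $d+1$ follows from known inclusion-exclusion identities for balls; see Kratky \cite{Kra}, Naiman and Wynn \cite{NW}, and Edelsbrunner \cite{Ede}. The main contribution of this paper is the lower bounds. They do not follow from the sharpness of those identities: for intervals the identities need two sets, while the criterion needs one. What is required is that shorter intersections do not determine the measure of a union within any constant factor. For arbitrary sets such questions were studied by Linial and Nisan \cite{LN}.

Our construction uses three earlier ideas. It iterates a variant of the hypergraph of siblings and paths in a tree from Pach, Tardos, and T\'oth \cite{PTT}. It passes from finite configurations to measures by a nested construction in the spirit of \cite{Dav}. For boxes it also uses the staircase of Bohr and Saks; see \cite{Guz}.

Throughout the paper $\S_1,$ $\S_2,$ and $\S_3$ are nonempty Borel subsets of Polish spaces, and $\B(\S)$ is the Borel $\sigma$-field of $\S.$ We write $B(s;r)$ for an open ball, and $\bar A,$ $\partial A,$ and $\h_A$ for the closure, boundary, and indicator of a set $A.$ Lebesgue measure is denoted by $\lambda.$ Balls in $\R^d$ are open and Euclidean unless another norm is named. A \emph{box} is a product of bounded open intervals, and a \emph{coordinate ellipsoid} is a set $\{x\in\R^d:\sum_ia_i(x_i-c_i)^2<1\}$ with all $a_i>0.$ A \emph{homothety} is a map $x\mapsto c+rx$ with $r>0,$ and a \emph{cube} is a homothetic image of $Q:=[0,1]^d.$

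\begin{definition}[{\cite{FKZ}}]\label{def:suf}
A stochastic kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3$ is \emph{semi-uniform Feller} if, for every bounded continuous $f:\S_1\to\R$ and every $s_3\in\S_3,$
\begin{equation}\label{eq:suf}
\sup_{B\in\B(\S_2)}\left|\int_{\S_1}f(s_1)\Psi(ds_1\times B|s_3')-\int_{\S_1}f(s_1)\Psi(ds_1\times B|s_3)\right|\to0\quad\mbox{as }s_3'\to s_3.
\end{equation}
\end{definition}

Section~\ref{sec:meas} states the results on measures, Theorems~\ref{th:balls}--\ref{th:none}. Section~\ref{sec:kern} deals with kernels, and its main result is Theorem~\ref{th:main}. Section~\ref{sec:appl} describes the consequences for control. The proofs are collected in Section~\ref{sec:proofs}.

\section{Measures That Agree on Intersections of Base Sets}\label{sec:meas}

This section describes pairs of measures that cannot be distinguished by short intersections of base sets.

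\begin{definition}
Two measures $\mu$ and $\nu$ \emph{$k$-agree} on a family of Borel sets $\tau_b$ if
\[
\mu(\oo_1\cap\ldots\cap\oo_k)=\nu(\oo_1\cap\ldots\cap\oo_k)
\]
for all, not necessarily distinct, sets $\oo_1,\ldots,\oo_k\in\tau_b.$
\end{definition}

\begin{theorem}\label{th:balls}
Let $d\ge2.$ There exist mutually singular compactly supported probability measures $\mu$ and $\nu$ on $\R^d$ with either prescribed one of the following properties:
\begin{itemize}
\item[{\rm(i)}] they $d$-agree on a countable base of $\R^d$ consisting of balls;
\item[{\rm(ii)}] they $(2d-1)$-agree on a countable base of $\R^d$ consisting of coordinate ellipsoids.
\end{itemize}
Moreover, let $\varphi:(0,1]\to[1,\infty)$ satisfy $\varphi(r)\to\infty$ as $r\to0.$ In both cases the measures can be chosen so that, for some constant $c,$
\begin{equation}\label{eq:frost}
(\mu+\nu)(B(x;r))\le c\,r^d\varphi(r),\qquad x\in\R^d,\ 0<r\le1.
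\end{equation}
\end{theorem}

For $\varphi(r)=1+\log(1/r),$ inequality \eqref{eq:frost} implies that $\mu$ and $\nu$ vanish on all sets of Hausdorff dimension less than $d.$ In case (i) the factor $\varphi$ cannot be dropped, because the measures would then have densities; see Theorem~\ref{th:one}(ii) and Example~\ref{ex:kernel} below. For boxes, densities are possible.

\begin{theorem}\label{th:boxes}
Let $d\ge2.$ There exist mutually singular probability measures on $\R^d$ that are absolutely continuous with respect to $\lambda$ and $d$-agree on a countable base consisting of boxes.
\end{theorem}

Without restrictions on the geometry, any number of intersections can be matched.

\begin{theorem}\label{th:none}
In each of the following cases, for every $k=1,2,\ldots$ there exist mutually singular probability measures on $\S_1$ that $k$-agree on a countable base $\tau_b$ of $\S_1$:
\begin{itemize}
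\item[{\rm(i)}] $\S_1$ is uncountable;
\item[{\rm(ii)}] $\S_1$ is an infinite-dimensional separable Hilbert space, and $\tau_b$ is required to consist of balls;
\item[{\rm(iii)}] $\S_1=\R^3,$ and $\tau_b$ is required to consist of balls of a certain norm, which does not depend on $k.$
\end{itemize}
\end{theorem}

Theorems~\ref{th:balls}--\ref{th:none} are proved in Section~\ref{sec:proofs}.

\section{Sharp Criteria for Semi-Uniform Feller Continuity}\label{sec:kern}

This section applies the preceding results to a stochastic kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3.$ Following \cite{FKZ}, for $A\in\B(\S_1)$ we denote by $\fff^\Psi_A$ the set of functions $\Psi(A\times B|\,\cdot\,),$ $B\in\B(\S_2).$ This set is \emph{equicontinuous at} $s_3$ if
\[
\sup_{B\in\B(\S_2)}|\Psi(A\times B|s_3')-\Psi(A\times B|s_3)|\to0\quad\mbox{as }s_3'\to s_3.
\]
Let $\C$ be a class of open subsets of $\S_1,$ and let $k\in\{1,2,\ldots,\infty\}.$

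\begin{Assumption}\label{ass}
For each $s_3\in\S_3$ there is a countable base $\tau_b^{s_3}\subset\C\cup\{\S_1\}$ of $\S_1$ such that
\begin{itemize}
\item[{\rm(i)}] $\S_1\in\tau_b^{s_3};$
\item[{\rm(ii)}] $\fff^\Psi_\oo$ is equicontinuous at $s_3$ for each finite intersection $\oo$ of at most $k$ sets from $\tau_b^{s_3}.$
\end{itemize}
\end{Assumption}

We use the following known characterizations.

\begin{theorem}[{\cite[Theorems~3 and 4]{FKZ}}]\label{th:known}
The following conditions are equivalent:
\begin{itemize}
\item[{\rm(a)}] $\Psi$ is semi-uniform Feller;
\item[{\rm(b)}] $\inf_{B\in\B(\S_2)}\big(\Psi(\oo\times B|s_3')-\Psi(\oo\times B|s_3)\big)\to0$ as $s_3'\to s_3,$ for all open $\oo\subset\S_1$ and all $s_3\in\S_3;$
\item[{\rm(c)}] $\fff^\Psi_A$ is equicontinuous at $s_3$ whenever $A\in\B(\S_1)$ and $\Psi(\partial A\times\S_2|s_3)=0;$
\item[{\rm(d)}] Assumption~\ref{ass} holds for $k=\infty$ and for the class of all open sets.
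\end{itemize}
\end{theorem}

Each class $\C$ considered below contains all balls of some metric generating the topology. Only countably many concentric spheres have positive measure, so the balls with null boundaries contain a countable base. By (c), every semi-uniform Feller kernel therefore satisfies Assumption~\ref{ass} for $\C$ and for every $k.$ Only the converse is in question.

\begin{definition}
The \emph{intersection number} $\kappa(\C)$ is the least $k$ for which Assumption~\ref{ass} implies semi-uniform Feller continuity, for all $\S_2,$ $\S_3,$ and $\Psi.$
\end{definition}

\begin{theorem}\label{th:main}
The following statements hold:
\begin{itemize}
\item[{\rm(i)}] $\kappa(\C)=d+1$ for the class of balls in $\R^d,$ $d\ge2;$
\item[{\rm(ii)}] $\kappa(\C)=2d$ for the class of coordinate ellipsoids in $\R^d,$ $d\ge2;$
\item[{\rm(iii)}] $d+1\le\kappa(\C)\le2d$ for the class of boxes in $\R^d,$ $d\ge2;$
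\item[{\rm(iv)}] $\kappa(\C)=1$ for bounded open intervals in $\R,$ and for all open sets in a countable space;
\item[{\rm(v)}] $\kappa(\C)=\infty$ for all open sets in an uncountable space, and for the classes of balls in Theorem~\ref{th:none}{\rm(ii,iii)}.
\end{itemize}
\end{theorem}

We do not determine the exact value in (iii). The next theorem gives conditions under which no intersections are needed.

\begin{theorem}\label{th:one}
Let Assumption~\ref{ass} hold with $k=1.$ Then $\Psi$ is semi-uniform Feller in each of the following cases:
\begin{itemize}
\item[{\rm(i)}] each marginal $\Psi(\,\cdot\times\S_2|s_3),$ $s_3\in\S_3,$ is discrete;
\item[{\rm(ii)}] $\S_1=\R^d,$ $\C$ is the class of balls, and each of these marginals is a sum of a discrete and an absolutely continuous measure;
\item[{\rm(iii)}] $\S_1=\R,$ and $\C$ is the class of bounded open intervals.
\end{itemize}
\end{theorem}

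Theorems~\ref{th:main} and \ref{th:one} are proved in Section~\ref{sec:proofs}. The following example transfers the results of Section~\ref{sec:meas} to kernels. It shows that the lower bounds persist for setwise continuous kernels with constant marginals and with one base for all $s_3.$

\begin{example}\label{ex:kernel}
{\rm
Let mutually singular probability measures $\mu$ and $\nu$ on $\S_1$ $k$-agree on a countable base $\tau_b\subset\C.$ Let $\S_2:=[0,1]$ and $\S_3:=\{0\}\cup\{1/n:n=1,2,\ldots\}.$ Set $r_0:=0,$ $r_{1/n}(y):=(-1)^{\lfloor2^ny\rfloor},$ and
\begin{equation}\label{eq:kernel}
\Psi(dx\times dy|a):=\left(\frac{1+r_a(y)}2\,\mu(dx)+\frac{1-r_a(y)}2\,\nu(dx)\right)dy,\qquad a\in\S_3.
\end{equation}
The marginals are $(\mu+\nu)/2$ and $\lambda$ for every $a.$ The functions $r_{1/n}$ are orthonormal, so they converge weakly to zero in $L^2[0,1].$ By Fubini's theorem, $\Psi(D|1/n)\to\Psi(D|0)$ for every Borel set $D\subset\S_1\times\S_2.$ Thus $\Psi$ is setwise continuous.

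If $\mu(\oo)=\nu(\oo),$ then $\Psi(\oo\times B|a)=\mu(\oo)\lambda(B)$ does not depend on $a.$ Hence Assumption~\ref{ass} holds for $\C$ and $k$ with the base $\tau_b\cup\{\S_1\}.$ Since $\mu\ne\nu,$ there is a bounded continuous function $f$ with
\begin{equation}\label{eq:f}
\int f\,d\mu=1,\qquad\int f\,d\nu=-1.
\end{equation}
Then $\int f(x)\Psi(dx\times B|a)=\int_Br_a\,d\lambda.$ For $s_3=0$ and $s_3'=1/n$ the supremum in \eqref{eq:suf} equals $1/2,$ so $\Psi$ is not semi-uniform Feller.\hfill$\Box$
}
\end{example}

\section{Consequences for Control of Markov Processes with Incomplete Information}\label{sec:appl}

Consider a Markov decision process with incomplete information \cite{SIAM} with hidden states in $\mathbb X=\R^d,$ $d\ge2,$ and observations in $\mathbb Y=[0,1].$ Take $\mu$ and $\nu$ from Theorem~\ref{th:balls}(i), and take $\S_3,$ $\Psi,$ and $f$ from Example~\ref{ex:kernel}. The controls $(a,b)$ form the compact set $\S_3\times\{-1,1\},$ and the next state and observation have the distribution
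\[
P(\,\cdot\,|x,y,(a,b)):=\Psi(\,\cdot\,|a).
\]
The kernel $P$ is setwise continuous and satisfies Assumption~\ref{ass} for balls with $k=d.$

By \eqref{eq:kernel}, the next belief equals $\mu$ or $\nu,$ with equal probabilities, if $a>0.$ It equals $(\mu+\nu)/2$ if $a=0.$ Therefore the transition probability for beliefs is not weakly continuous.

Optimal policies may also fail to exist. Let $x_0$ have the distribution $(\mu+\nu)/2,$ let $y_0=0,$ and let the bounded continuous cost $a_t-b_tf(x_t)$ be paid at times $t=0,1.$ By \eqref{eq:f}, $\mathbb E[b_0f(x_0)]=0,$ and the conditional mean of $f(x_1)$ given the observed history is $r_{a_0}(y_1).$ Thus the expected total cost of every policy is at least
\[
\mathbb E\big[a_0-\h_{\{a_0>0\}}\big]>-1.
\]
The controls $a_0=1/n,$ $a_1=0,$ and $b_1=r_{1/n}(y_1)$ have the cost $1/n-1.$ So the infimum $-1$ is not attained.

\section{Proofs of Theorems~\ref{th:balls}--\ref{th:none}, \ref{th:main}, and \ref{th:one}}\label{sec:proofs}

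We start with four lemmas. Lemma~\ref{lem:weights} constructs signed weights on certain finite set systems. Lemmas~\ref{lem:twin} and \ref{lem:real} realize these systems geometrically. Lemma~\ref{lem:iter} passes from finite configurations to bases.

A \emph{system} is a pair $\HH=(V,\E),$ where $V$ is a nonempty finite set and $\E$ is a family of subsets of $V,$ called \emph{edges}, which includes the empty set and all singletons. Fix a positive integer $n.$ For a word $w$ in the alphabet $V,$ let $|w|$ be its length and $[w]$ be the set of its nonempty prefixes, including $w$ itself if $|w|\ge1.$ Set $wE:=\{wv:v\in E\}.$ The system $T\HH$ has the ground set $\{w:1\le|w|\le n\}$ and the edges
\[
wE\quad\mbox{and}\quad[w]\cup wE,\qquad0\le|w|<n,\quad E\in\E.
\]
Let $\HH_0$ be the system with a one-point ground set, and let $\HH_{k+1}:=T\HH_k.$ In particular, $\HH_1$ can be identified with $\{1,\ldots,n\},$ and its nonempty edges are the singletons and the initial segments.

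For variables $z_v,$ $v\in V,$ we write $z^E:=\prod_{v\in E}z_v.$ The sum of the absolute values of the coefficients of a polynomial $R$ is denoted by $\|R\|.$

\begin{lemma}\label{lem:weights}
Let $\HH_k=(V,\E).$ There exist positive weights $\pi_v$ with $\sum_v\pi_v=1$ and a polynomial
\begin{equation}\label{eq:G}
G(z)=\sum_{E\in\E}c_Ez^E=\sum_{v\in V}\pi_vz_v-1+R(z),\qquad\|R\|\le\frac{2^{k+1}-2}n,
\end{equation}
such that
\begin{equation}\label{eq:null}
\sum_{E\supset I}c_E=0\qquad\mbox{for all }I\subset V\mbox{ with }0\le|I|\le k.
\end{equation}
\end{lemma}
\underline{Proof.} Since $G$ is multilinear, \eqref{eq:null} means that all its partial derivatives of orders $0,\ldots,k$ vanish at $\mathbf 1=(1,\ldots,1).$ For $k=0$ take $G=z_v-1.$

Let $G$ be constructed for $\HH_k.$ For a word $w=v_1\ldots v_l$ set $\pi(w):=\pi_{v_1}\cdots\pi_{v_l}.$ These numbers sum to $1$ over the words of each fixed length. Let $G_w$ and $R_w$ be $G$ and $R$ written in the variables $z_{wv},$ $v\in V,$ and set
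\[
G':=\frac1n\sum_{0\le|w|<n}\pi(w)\big(1-z^{[w]}\big)G_w.
\]
The monomials of $G'$ correspond to edges of $\HH_{k+1}.$ The factor $1-z^{[w]}$ vanishes at $\mathbf 1,$ so all derivatives of $G'$ of orders $0,\ldots,k+1$ vanish there. Furthermore,
\[
\big(1-z^{[w]}\big)G_w=\sum_v\pi_vz_{wv}-1+\Big(z^{[w]}-\sum_v\pi_vz^{[wv]}\Big)+\big(1-z^{[w]}\big)R_w.
\]
The terms in the large parentheses telescope, and we obtain
\[
G'=\sum_{1\le|w|\le n}\frac{\pi(w)}nz_w-1+R',
\]
where
\[
R':=\frac1n\Big(1-\sum_{|w|=n}\pi(w)z^{[w]}\Big)+\frac1n\sum_{0\le|w|<n}\pi(w)\big(1-z^{[w]}\big)R_w.
\]
Hence $\|R'\|\le2/n+2\|R\|\le(2^{k+2}-2)/n.$ The weights for $\HH_{k+1}$ are $\pi(w)/n.$\hfill$\Box$

\medskip
Let $U_v,$ $v\in V,$ be open sets. A point is a \emph{witness} of $E\subset V$ if it belongs to $U_v$ for $v\in E$ and does not belong to $\bar U_v$ for $v\notin E.$ The witnesses of $E$ form an open set. The sets $U_v$ \emph{realize} $(V,\E)$ if every edge has a witness.

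We write points of $\R^{m+1},$ $m\ge1,$ as $(x,y)$ with $x\in\R^m.$ Let $\C$ be a class of open subsets of $\R^{m+1},$ each of which is either bounded or the \emph{subgraph} $\{y<f(x)\}$ of a continuous function. We say that $\HH$ can be \emph{doubled} in $\C$ if the following holds. For every point $p=(u,y_0),$ every $\eta>0,$ and every finite set $Z$ of points that differ from $p$ in each coordinate, there are sets $U_v\in\C$ whose closures miss $Z$ and for which every edge has a witness in each of the two sets
\begin{equation}\label{eq:two}
B(p;\eta)\qquad\mbox{and}\qquad\{(x,y):|x-u|<1,\ y>1/\eta\}.
\end{equation}

\begin{lemma}\label{lem:twin}
If $\HH$ can be doubled in $\C,$ then $T\HH$ is realized by sets from $\C.$
\end{lemma}
\underline{Proof.} We process the words $w$ with $0\le|w|<n$ in order of increasing length. At the step $w$ we add the sets $U_{wv},$ $v\in V.$

Let $Z$ contain one witness of each edge treated at the earlier steps. The set $[w]$ has a witness with respect to the sets already chosen. This is trivial for the empty word. For $w=w'v,$ the edge $[w]=[w']\cup w'\{v\}$ was treated at the step $w'.$ Since witnesses form an open set, there is a witness $p$ of $[w]$ that differs from all points of $Z$ in each coordinate.

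For small $\eta,$ the first set in \eqref{eq:two} consists of witnesses of $[w],$ and the second one consists of witnesses of $\emptyset.$ Let $U_{wv}$ be the sets provided by doubling. After they are added, the first set contains witnesses of all $[w]\cup wE,$ and the second one contains witnesses of all $wE.$ The points of $Z$ remain witnesses of their edges because they lie outside the closures of the new sets.\hfill$\Box$

\begin{lemma}\label{lem:real}
For every $n$ and every $d\ge2$ the following statements hold:
\begin{itemize}
\item[{\rm(i)}] $\HH_d$ is realized by balls in $\R^d;$
\item[{\rm(ii)}] $\HH_{2d-1}$ is realized by coordinate ellipsoids in $\R^d;$
\item[{\rm(iii)}] for each $\eps\in(0,1),$ $\HH_d$ is realized by boxes $U_v\subset\R^d$ with $\lambda(U_v)=\pi_v$ and $\lambda(U_v\cap U_{v'})<\eps$ for $v\ne v',$ where $\pi_v$ are the weights constructed in Lemma~\ref{lem:weights}.
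\end{itemize}
\end{lemma}
\underline{Proof.} For a nonempty set $J\subset\{1,\ldots,m\}$ let $q_J(x):=\sum_{j\in J}x_j^2.$ Let $J_1,\ldots,J_l,J$ be disjoint sets of this kind, $l\ge0.$ Let $\LL$ be the linear span of the affine functions on $\R^m$ and of $q_{J_1},\ldots,q_{J_l},$ and let $\LL'$ be the span of $\LL$ and $q_J.$ Both spaces are invariant under homotheties of the argument.

\emph{Claim. If $\HH$ is realized by subgraphs of functions from $\LL,$ then $T\HH$ is realized by subgraphs of functions from $\LL'.$}

By Lemma~\ref{lem:twin}, it suffices to double $\HH.$ Let the subgraphs of $f_v\in\LL$ realize $\HH$ with witnesses $(x_E,y_E),$ and fix $i\in J.$ Subtracting one function from all $f_v,$ and its value at $x_E$ from $y_E,$ preserves the realization. So we may assume that the coefficients of $x_i,q_{J_1},\ldots,q_{J_l}$ in every $f_v$ are negative.

Let $\psi:\R^m\to\R^m$ replace the coordinate $\xi_i$ by $q_J(\xi)-1$ and keep the other coordinates. Let $e_i$ be the $i$th unit vector. Then $\psi(\pm e_i)=0,$ and $\psi$ is a local diffeomorphism at both points $\pm e_i.$ Hence for small $\theta>0$ there are points $\xi_E^\pm$ such that
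\[
\psi(\xi_E^\pm)=\theta x_E,\qquad\xi_E^\pm\to\pm e_i\quad\mbox{as }\theta\to0.
\]
Given $p=(u,y_0),$ $\eta,$ and $Z,$ take an affine function $\ell$ with $\ell(e_i)=y_0$ and $\ell(-e_i)=2/\eta.$ For $\delta>0$ set
\[
g_v(\xi):=\theta f_v(\psi(\xi)/\theta)+\ell(\xi),\qquad U_v:=\{(x,y):y<g_v((x-u)/\delta)\}.
\]
The variable $x_i$ enters $f_v$ only linearly. Therefore $g_v\in\LL',$ and its quadratic part is a combination of $q_{J_1},\ldots,q_{J_l},q_J$ with negative coefficients. Both points
\[
\big(u+\delta\xi_E^\pm,\ \theta y_E+\ell(\xi_E^\pm)\big)
\]
are witnesses of $E,$ because $g_v(\xi_E^\pm)-\theta y_E-\ell(\xi_E^\pm)=\theta(f_v(x_E)-y_E).$ For small $\theta$ and $\delta$ they lie in the respective sets in \eqref{eq:two}. Fix such a $\theta.$ If $(x,y)\in Z,$ then $x_i\ne u_i,$ and so $g_v((x-u)/\delta)\to-\infty$ as $\delta\to0.$ Thus $\bar U_v$ misses $Z$ for small $\delta.$ The claim is proved.

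(i) The subgraphs of the affine functions $f_v(x)=2vx-v^2=x^2-(x-v)^2,$ $v=1,\ldots,n,$ on $\R$ realize $\HH_1.$ Indeed, the point with $x=(i+j)/2$ and $y=x^2-(j-i+1)^2/4$ is a witness of $\{i,\ldots,j\},$ and $(0,1)$ is a witness of $\emptyset.$

Suppose that $\HH_m$ is realized by subgraphs of affine functions on $\R^m.$ By the claim with $l=0$ and $J=\{1,\ldots,m\},$ the system $\HH_{m+1}$ is realized by subgraphs of functions
\begin{equation}\label{eq:par}
f_v(x)=\ell_v(x)-a_v|x|^2,\qquad x\in\R^m,
\end{equation}
with affine $\ell_v.$ Treating $|x|^2$ as an additional coordinate, we obtain a realization of $\HH_{m+1}$ by subgraphs of affine functions on $\R^{m+1}.$ By induction, both kinds of realizations exist for all $m\ge1.$

Take $m=d-1$ in \eqref{eq:par}, with witnesses $(x_E,y_E).$ After subtracting a common multiple of $|x|^2,$ all $a_v$ are positive. Set
\[
U_v:=\{(x,y):a_vy^2+y/\theta<f_v(x)\}.
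\]
At the point $(x_E,\theta y_E)$ the left-hand side equals $a_v\theta^2y_E^2+y_E.$ So this point is a witness of $E$ for small $\theta>0.$ Each $U_v$ is nonempty because $\{v\}$ is an edge. It is a ball because $|x|^2$ and $y^2$ enter its defining inequality with the same positive coefficient.

(ii) Let $m=d-1.$ Start from the affine realization of $\HH_m$ on $\R^m,$ and apply the claim successively with $J=\{1\},\ldots,\{m\}.$ This realizes $\HH_{2m}$ by subgraphs of functions $f_v(x)=\ell_v(x)-\sum_ja_{vj}x_j^2,$ with witnesses $(x_E,y_E).$ As before, we may assume that all $a_{vj}$ are positive.

Given $p=(u,y_0),$ $\eta,$ and $Z,$ choose $H>0$ with $y_0+2H>1/\eta,$ and set
\[
U_v:=\left\{(x,y):\frac{(y-y_0-H)^2}{H^2}<1+\theta f_v\Big(\frac{x-u}\delta\Big)\right\}.
\]
For small $\theta>0$ these sets are coordinate ellipsoids, and both points
\[
\big(u+\delta x_E,\ y_0+H\pm H\sqrt{1+\theta y_E}\big)
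\]
are witnesses of $E.$ Choose first $\theta$ and then $\delta$ small. Then one of these points lies in each set in \eqref{eq:two}, and the closures of the ellipsoids are so close to the line $\{x=u\}$ that they miss $Z.$ By Lemma~\ref{lem:twin}, coordinate ellipsoids realize $\HH_{2m+1}=\HH_{2d-1}.$

(iii) We use induction on $d$ and follow the proof of Lemma~\ref{lem:twin} for $\HH=\HH_{d-1}.$ Let $\pi_v$ denote here the weights for $\HH_{d-1}.$ At the step $w$ set $c:=\pi(w)/n\le1.$ The box $U_{wv}$ must have the volume $c\pi_v.$

For $d=2$ all these weights equal $1/n.$ Fix $A>1/\eps,$ and for $v=1,\ldots,n$ take
\[
U_{wv}:=(u,\,u+\delta A^{-v})\times\Big(y_0-v\delta,\ y_0-v\delta+\frac{cA^v}{n\delta}\Big).
\]
Each box has the volume $c/n,$ and two of them overlap in a volume at most $c/(nA)<\eps.$ As $v$ grows, the right and bottom sides decrease, and for small $\delta$ the top sides increase. To get witnesses of $w\{i,\ldots,j\},$ take $x$ just to the left of the right side of $U_{wj},$ and take $y$ either just above the bottom or just below the top of $U_{wi}.$ Points with $x<u$ are witnesses of $\emptyset.$ For small $\delta$ this gives witnesses in both sets in \eqref{eq:two}.

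For $d>2$ let $U_v'\subset\R^{d-1}$ be the boxes given by the induction hypothesis, with witnesses $x_E.$ Take
\[
U_{wv}:=(u+\delta U_v')\times(y_0,\,y_0+c\delta^{1-d}).
\]
This multiplies all volumes and overlaps by $c.$ For small $\delta,$ the required witnesses are $(u+\delta x_E,\,y_0+\delta)$ and $(u+\delta x_E,\,y_0+c\delta^{1-d}/2).$

In both cases the new boxes lie within a distance $O(\delta)$ of the line $\{x=u\}.$ For small $\delta$ their closures miss $Z,$ and their intersections with the earlier boxes, which are bounded, have volumes less than $\eps.$\hfill$\Box$

\medskip
Now let $\C$ be a nonempty class of nonempty bounded open subsets of $\R^d$ that is invariant under homotheties. A \emph{$k$-block} for $\C$ consists of a finite family $\U\subset\C$ of subsets of $Q,$ finitely many disjoint cubes called \emph{cells}, and a linear combination $g$ of the indicators of the cells, such that
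\begin{itemize}
\item[(a)] each cell lies in some set from $\U,$ and each set from $\U$ either contains it or is disjoint from it;
\item[(b)] $\int g\,d\lambda=1,$ and $\int_{U_1\cap\ldots\cap U_k}g\,d\lambda=0$ for all $U_1,\ldots,U_k\in\U.$
\end{itemize}

\begin{lemma}\label{lem:iter}
Suppose that $\C$ has $k$-blocks with $\|g\|_1$ arbitrarily close to $1.$ Then there are mutually singular probability measures $\mu$ and $\nu,$ concentrated on a totally disconnected compact set, that $k$-agree on a countable base $\tau_b\subset\C$ of $\R^d.$ For each $\varphi$ as in Theorem~\ref{th:balls} they can be chosen to satisfy \eqref{eq:frost}. If $\C$ has $k$-blocks with $\|g-\h_Q\|_1$ arbitrarily small, then $\mu$ and $\nu$ can be chosen absolutely continuous.
\end{lemma}
\underline{Proof.} Choose $k$-blocks $(\U_j,g_j),$ $j=1,2,\ldots,$ with $L:=\prod_j\|g_j\|_1<\infty.$ Every factor is at least $1.$ Under the last hypothesis of the lemma choose them with $\|g_j-\h_Q\|_1\le2^{-j}.$ For a cube $C$ let $\phi_C$ be the homothety that maps $Q$ onto $C.$

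A block can be subdivided as follows. Split $Q$ into $M^d$ equal cubes $C,$ take the images of all sets and cells under all maps $\phi_C,$ and replace $g$ by $\sum_Cg\circ\phi_C^{-1}.$ The sets from $\U$ lie in the interior of $Q,$ so images under different maps are disjoint. The result is again a $k$-block, with the same values of $\|g\|_1,$ $\|g\|_\infty,$ and $\|g-\h_Q\|_1.$ Let $D_j:=\prod_{i\le j}\|g_i\|_\infty.$ We subdivide the $j$th block with $M=M_j,$ where $M_j\uparrow\infty$ and
\begin{equation}\label{eq:M}
\varphi(r)\ge D_{j+1}\qquad\mbox{for }0<r\le1/M_j.
\end{equation}

\emph{The measures.} The cells of generation $0$ are $Q$ and a disjoint translate $Q',$ and $f_0:=\h_Q-\h_{Q'}.$ The cells and sets of generation $j\ge1$ are the images of the cells and sets of the $j$th block under the maps $\phi_C,$ where $C$ runs over the cells of generation $j-1.$ On each such $C$ put
\[
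f_j:=f_{j-1}\cdot(g_j\circ\phi_C^{-1}),
\]
and put $f_j:=0$ elsewhere. The cells of generation $j$ are disjoint and have sides at most $1/M_j,$ and $f_j$ is constant on each of them. Let $K_j$ be their union. The set $K:=\bigcap_jK_j$ is compact and totally disconnected. For a cell $C$ of generation $j$ and for $i\ge j,$
\[
\int_Cf_i\,d\lambda=\int_Cf_j\,d\lambda,\qquad\int_C|f_i|\,d\lambda\le L\int_C|f_j|\,d\lambda.
\]
By uniform continuity, the integrals of each continuous function on $K_0$ against $f_i$ form a Cauchy sequence. So the signed measures $f_i\,d\lambda$ converge weakly to a finite signed measure $\sigma$ concentrated on $K.$ Since $C$ is both open and closed in $K_j,$
\begin{equation}\label{eq:cell}
\sigma(C)=\int_Cf_j\,d\lambda,\qquad|\sigma|(C)\le L\int_C|f_j|\,d\lambda.
\end{equation}
In particular, $\sigma(Q)=1$ and $\sigma(Q')=-1.$ Thus the positive and negative parts of $\sigma$ have the same nonzero mass. Dividing them by this mass, we obtain $\mu$ and $\nu.$

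\emph{The base.} Let $\tau_b$ consist of the sets of all generations and of a countable base of the open set $\R^d\setminus K$ chosen from $\C.$ By (a), for every $j$ each point of $K$ belongs to a set of generation $j,$ and this set lies in a cell of generation $j-1.$ So $\tau_b$ is a base of $\R^d.$

Let $\oo$ be an intersection of $k$ sets from $\tau_b.$ If $\oo$ misses $K,$ then $\sigma(\oo)=0.$ Otherwise, let $j$ be the largest generation of these sets. Those of generation $j$ lie in the same cell $C$ of generation $j-1.$ Each set of an earlier generation meets $C$ and therefore contains $C,$ in view of (a). Hence $\oo=\phi_C(U_1\cap\ldots\cap U_k)$ for some $U_1,\ldots,U_k\in\U_j.$ Each cell of generation $j$ either lies in $\oo$ or misses it. By \eqref{eq:cell} and (b),
\[
\sigma(\oo)=\int_\oo f_j\,d\lambda=0.
\]
Thus $\mu$ and $\nu$ $k$-agree on $\tau_b.$

\emph{Regularity.} For $r\in(0,1]$ let $j\ge1$ be the least index with $1/M_j\le r.$ The cells of generation $j$ that meet $B(x;r)$ lie in a cube of side $4r.$ By \eqref{eq:cell},
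\[
|\sigma|(B(x;r))\le LD_j(4r)^d\le4^dLD_1r^d\varphi(r).
\]
The second inequality is trivial for $j=1,$ and for $j>1$ it follows from \eqref{eq:M}. This proves \eqref{eq:frost}. Finally,
\[
\|f_j-f_{j-1}\|_1=\|f_{j-1}\|_1\|g_j-\h_Q\|_1\le2L\|g_j-\h_Q\|_1.
\]
Under the last hypothesis of the lemma the functions $f_j$ converge in $L^1,$ so $\sigma$ is absolutely continuous.\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:balls}.} We show that Lemma~\ref{lem:iter} applies whenever $\HH_k$ is realized by sets $U_v\in\C$ for every $n.$ The theorem then follows from Lemma~\ref{lem:real}(i,ii).

Fix $\eps\in(0,1),$ and take $n$ so large that $\|R\|<\eps$ in \eqref{eq:G}. For each nonempty edge $E,$ let $C_E$ be a nonempty finite union of disjoint cubes consisting of witnesses of $E.$ The sets $C_E$ are disjoint, and their cubes satisfy (a). Set
\begin{equation}\label{eq:h}
h:=\sum_{E\in\E\setminus\{\emptyset\}}\frac{c_E}{\lambda(C_E)}\,\h_{C_E}.
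\end{equation}
For $1\le|I|\le k,$ the integral of $h$ over $\bigcap_{v\in I}U_v$ equals $\sum_{E\supset I}c_E=0.$ By \eqref{eq:G} and by \eqref{eq:null} with $I=\emptyset,$
\[
\int h\,d\lambda=-c_\emptyset\ge1-\eps,\qquad\|h\|_1\le1+\eps.
\]
We may assume from the start, after a homothety, that all $U_v$ lie in $Q.$ Then $g:=h/\int h\,d\lambda$ gives a $k$-block with $\|g\|_1\le(1+\eps)/(1-\eps).$\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:boxes}.} Let $k=d,$ fix a small $\eps>0,$ and take $n$ with $\|R\|<\eps.$ By Lemma~\ref{lem:real}(iii), $\HH_d$ is realized by boxes of volumes $\pi_v$ with such small overlaps that the witnesses of singletons occupy a volume greater than $1-\eps.$ Hence the sets $C_E$ in \eqref{eq:h} can be chosen with $\sum_v\lambda(C_{\{v\}})>1-\eps.$ For $U:=\bigcup_vU_v$ we have $1-\eps<\lambda(U)\le1,$ and
\[
\|h-\h_U\|_1\le\|R\|+\sum_v\big(\pi_v-\lambda(C_{\{v\}})\big)+\lambda\Big(U\setminus\bigcup_vC_{\{v\}}\Big)<3\eps.
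\]

Since $\lambda(\partial U)=0,$ the Vitali covering theorem gives finitely many disjoint homothetic copies $\phi_i(U)\subset Q$ of total volume greater than $1-\eps.$ The function $\tilde g:=\sum_ih\circ\phi_i^{-1}$ has zero integral over every intersection of $d$ boxes of the form $\phi_i(U_v),$ and
\[
\|\tilde g-\h_Q\|_1\le\frac{3\eps}{1-\eps}+\eps.
\]
So $g:=\tilde g/\int\tilde g\,d\lambda$ gives a $d$-block for boxes, and $\|g-\h_Q\|_1\to0$ as $\eps\to0.$ It remains to apply Lemma~\ref{lem:iter}.\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:none}.} For (i) and (ii), take the measures $\mu,\nu$ and the base of balls $\tau$ constructed for Theorem~\ref{th:balls}(i) with $d=\max\{k,2\}.$ They are concentrated on a totally disconnected compact set $K.$

(i) The set $K$ embeds in the Cantor set, and the Cantor set embeds in $\S_1$ \cite[Theorems~7.8 and 13.6]{Kec}. Let $\iota:K\to\S_1$ be an embedding. Consider all open sets $\oo\subset\S_1$ for which $\iota^{-1}(\oo)$ is either empty or equal to $U\cap K$ for some $U\in\tau.$ The images of $\mu$ and $\nu$ are mutually singular and $k$-agree on this family.

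This family is a base. Indeed, let $W$ be an open neighborhood of $s\in\S_1.$ If $s\notin\iota(K),$ take $\oo:=W\setminus\iota(K).$ Otherwise choose $U\in\tau$ with $\iota^{-1}(s)\in U\cap K\subset\iota^{-1}(W),$ and take $\oo:=W\setminus\iota(K\setminus U).$ Finally, every base of a separable metric space contains a countable base.

(ii) Identify $\R^d$ with a subspace of $\S_1.$ Take the balls in $\S_1$ with the same centers and radii as the balls from $\tau,$ and add a countable base of balls for the complement of this subspace.

(iii) We use a symmetric version of the convex body of Nasz\'odi and Taschuk \cite[Example~4]{NT}. Regard the countably many systems $\HH_k,$ for all $k$ and $n,$ as disjoint. Assign pairwise distinct numbers $s_E,t_v\in\{1/2,1/3,\ldots\}$ to all their edges $E$ and elements $v.$ Let $\Gamma\subset\R^2$ consist of the unit circle, the origin, and the pairs $(s_E,t_v)$ with $v\in E.$ Each number occurs in finitely many pairs, so $\Gamma$ is compact.

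Set $\gamma(s,t):=(s,t,1-s^2-t^2).$ The convex hull $D$ of $\gamma(\Gamma)\cup(-\gamma(\Gamma))$ is compact, symmetric, and contains $\pm e_1,\pm e_2,\pm e_3.$ So it is the closed unit ball of a norm. For $s^2+t^2<1,$ the point $\gamma(s,t)$ is an extreme point of the convex set $\{|x_3|\le1-x_1^2-x_2^2\},$ which contains $D.$ Hence $\gamma(s,t)\in D$ if and only if $(s,t)\in\Gamma.$

For $p_E:=(s_E,0,-s_E^2)$ and $o_v:=(0,-t_v,t_v^2-1)$ we have $p_E-o_v=\gamma(s_E,t_v).$ Therefore the distance from $p_E$ to $o_v$ in this norm is at most $1$ exactly when $v\in E.$ Each system is thus realized by balls with the centers $o_v$ and with a radius slightly greater than $1.$ As shown in the proof of Theorem~\ref{th:balls}, Lemma~\ref{lem:iter} applies for every $k.$\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:one}.} Fix $s_3\in\S_3,$ an open set $\oo\subset\S_1,$ and $\eps>0.$ Let $\alpha:=\Psi(\,\cdot\times\S_2|s_3).$ It suffices to find a finite disjoint union $A\subset\oo$ of sets from $\tau_b^{s_3}$ with $\alpha(\oo\setminus A)<\eps.$ Indeed, $\fff^\Psi_A$ is then equicontinuous at $s_3,$ and for all $B\in\B(\S_2)$
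\[
\Psi(\oo\times B|s_3')-\Psi(\oo\times B|s_3)\ge\Psi(A\times B|s_3')-\Psi(A\times B|s_3)-\eps.
\]
Since $\eps$ is arbitrary, condition (b) of Theorem~\ref{th:known} follows.

Choose finitely many atoms of $\alpha$ in $\oo$ so that its other atoms in $\oo$ have total mass less than $\eps/2.$ Surround the chosen atoms by disjoint base sets contained in $\oo.$ This settles case (i).

In cases (ii) and (iii) we may assume from the start that $\oo$ is bounded. Let $\alpha_c$ be the nonatomic part of $\alpha.$ Set $\beta:=\lambda$ in case (ii) and $\beta:=\alpha_c$ in case (iii). Then spheres are $\beta$-null, and $\alpha_c\ll\beta.$

Every bounded open set $W$ contains finitely many disjoint base balls of total $\beta$-measure at least $3^{-d}\beta(W)/2,$ where $d=1$ in case (iii). To see this, cover a compact subset of measure at least $\beta(W)/2$ by finitely many base balls contained in $W.$ In case (ii) apply the finite Vitali covering lemma. In case (iii) split a minimal subcover into two families of disjoint intervals, and keep the family of larger measure.

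Remove from $\oo$ the closures of the balls already chosen, apply this observation to the remaining open set, and repeat. The $\beta$-measure of the remainder tends to zero. After finitely many steps its $\alpha_c$-measure is less than $\eps/2,$ and the chosen balls form the required set $A.$\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:main}.} The lower bounds in (i)--(iii) and statement (v) follow from Theorems~\ref{th:balls}--\ref{th:none} and Example~\ref{ex:kernel}. Statement (iv) follows from Theorem~\ref{th:one}(i,iii).

For the upper bounds let $N:=d+1$ for balls, and $N:=2d$ for coordinate ellipsoids and boxes. We show that the indicator of each finite intersection of sets from $\C$ is a linear combination of $1$ and of indicators of intersections of at most $N$ of these sets. Equicontinuity is preserved by linear combinations. So Assumption~\ref{ass} with $k=N$ then implies condition (d) of Theorem~\ref{th:known}.

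For boxes it is enough to keep, in each coordinate, one box with the largest left endpoint and one with the smallest right endpoint.

For the other two classes we recall the standard argument; cf.\ \cite{Ede}. Each set has the form $U=\{g<0\},$ where $g$ is a linear combination of $1$ and of $N$ fixed functions. These functions are $x_1,\ldots,x_d,|x|^2$ for balls, and $x_1,\ldots,x_d,x_1^2,\ldots,x_d^2$ for coordinate ellipsoids. Thus, for $N+1$ sets $U_i=\{g_i<0\},$ some nontrivial combination $\sum_ia_ig_i$ equals a constant $c.$ Changing all signs if necessary, we may assume that either $c>0,$ or $c=0$ and some $a_i$ is positive. Then no point satisfies $g_i<0$ for all $i$ with $a_i>0$ together with $g_i\ge0$ for all other $i.$ In other words,
\[
\prod_{i:\,a_i>0}\h_{U_i}\prod_{i:\,a_i\le0}(1-\h_{U_i})=0.
\]
Expanding this identity expresses the product of all $N+1$ indicators as a linear combination of shorter products. Repeated use of this expression reduces every longer product as well.\hfill$\Box$

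\end{document}
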